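# The optimal size of a closure for the Master Equation on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $q$-state spins evolving in continuous time on a tree of bounded degree, with bounded rates and independent initial values. We construct a closure of the dynamic cavity equations that gives every one-spin marginal at time $t$ to accuracy $\epsilon$ and sends $\exp[O(t+\sqrt{\log(1/\epsilon)})]$ bits across each edge. When $q$ exceeds an absolute constant, no deterministic message-passing scheme does better on all trees of degree three, apart from the constant in the exponent. Detailed balance does not remove the obstruction. For Glauber dynamics of the $\pm J$ Ising model at inverse temperature at least $C\log t$, some trees of bounded degree require $\exp(ct/\log t)$ bits at constant accuracy.

## 1. Introduction

Magnets, epidemics and neural networks are often modelled by discrete variables that jump at rates set by their neighbours in a graph. If every variable $\sigma_i\in\{1,\dots,q\}$ has total jump rate at most one, the Master Equation can be written

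$$
\frac{dP(\underline\sigma)}{dt}=\sum_i\sum_{\sigma'}\Big[w_i(\sigma_i\mid\sigma',\sigma_{\partial i})\,P(\underline\sigma^{\,i,\sigma'})-w_i(\sigma'\mid\sigma_i,\sigma_{\partial i})\,P(\underline\sigma)\Big].\tag{1}
$$

Here $w_i$ is a probability kernel, $\partial i$ is the set of neighbours of $i$, and $\underline\sigma^{\,i,\sigma'}$ is $\underline\sigma$ with spin $i$ set to $\sigma'$. Any bounded rates take this form after a change of time unit.

The equation for one spin involves the joint law of that spin and its neighbours, whose equation involves a larger set of spins, and so on. A closure replaces this hierarchy by a finite computation. Aurell, Machado Pérez and Mulet [1] derived one from the dynamic cavity method. It works well for ferromagnets and poorly for a spin glass at low temperature. They left open how the histories in the cavity equations should be represented, and whether one must go beyond replica symmetry.

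We ask how large a closure must be to guarantee accuracy $\epsilon$ at time $t$. Size is measured by the number of bits that cross an edge, so that all deterministic local schemes can be compared, linear or not. For trees of a fixed maximal degree at least three, independent initial spins, and $q$ above an absolute constant, the worst-case answer is

$$
\log(\text{size})=\Theta\Big(t+\sqrt{\log(1/\epsilon)}\Big).\tag{2}
$$

The upper bound holds for every $q$ and every temperature. It comes from an exact discrete representation of continuous-time histories. For the Ising spin glass at inverse temperature at least $C\log t$, we prove the lower bound in $t$ up to a factor $\log t$ in the exponent.

Section 2 defines the problem and states the results. Section 3 reviews earlier closures and presents the new one. Section 4 constructs systems that need large closures, and Section 5 discusses the limits of the results. Two appendices contain the remaining derivations.

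## 2. Dynamic cavity method

### 2.1 Definitions and main problem

Graphs are finite and have degrees at most $\Delta$. The initial law is a product $\prod_ip_i$. We take $t\ge1$ and write $L=\log(1/\epsilon)$. The letters $c,C$ denote positive constants that may change from line to line.

We use the usual graphical construction of (1). Each spin has an independent Poisson clock of rate one. When the clock rings, the spin is redrawn from $w_i$ by means of an independent uniform mark. Let $\omega_i$ collect the initial value, ring times and marks of spin $i$. The $\omega_i$ are independent.

On a tree, the law of the histories $X_i=(\sigma_i(u))_{u\le t}$ is determined by the dynamic cavity equations [1–4]

$$
\mu_{i\to j}(X_i,X_j)=\sum_{X_{\partial i\setminus j}}\Phi_i(X_i\mid X_{\partial i})\prod_{l\in\partial i\setminus j}\mu_{l\to i}(X_l,X_i),\tag{3}
$$

where $\Phi_i$ is the path weight of spin $i$ when its neighbours' histories are imposed. These messages are infinite-dimensional. We allow them to be replaced in any way that keeps the computation local and deterministic.

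**Definition.** A *closure* is a deterministic algorithm run at the vertices. Vertex $i$ initially knows $w_i$ and $p_i$. In each of finitely many rounds it sends its neighbours messages that depend on what it knows so far. It then outputs a law $\hat P_i$.

- The closure has *accuracy* $\epsilon$ on a class of systems if every $\hat P_i$ is within total variation distance $\epsilon$ of the law of $\sigma_i(t)$.
- It has *size* at most $B$ if, for each graph and each edge, the complete record of messages crossing that edge takes at most $2^B$ values over the class.

Sending $B$ bits in a fixed format gives size at most $B$. Our lower bounds allow the vertices to know the whole graph and to have unlimited computing power.

A system of local differential equations with $D$ variables per edge, integrated in $n$ steps with $b$ digits, is a closure of size $O(Dnb)$. Matrix product messages of bond dimension $\chi$, with $n$ time steps and $b$ digits, contribute $O(\chi^2nb)$ per sweep.

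### 2.2 Results

**Theorem 1.** *Let $q,\Delta\ge2$. There is a constant $C=C(q,\Delta)$ such that, for all $t\ge1$ and $0<\epsilon\le1/10$, an explicit closure of size at most*

$$
\exp\big[C(t+\sqrt L)\big]
$$

*has accuracy $\epsilon$ for all systems (1) with independent initial spins on trees of degree at most $\Delta$. It uses at most $(e^t/\epsilon)^C$ operations per vertex. On a graph of degree at most $\Delta$ with loops, it has the same accuracy at every vertex whose ball of radius $C(t+L)$ is a tree.*

**Theorem 2.** *There are absolute constants $q_0,c,C$ with the following property. Let $q\ge q_0$, $t\ge1$, $0<\epsilon\le1/10$ and $t+L\ge C$. Any closure with accuracy $\epsilon$ for all systems (1) with independent initial spins on trees of degree at most three has size at least*

$$
\exp\big[c(t+\sqrt L)\big].
$$

The systems behind Theorem 2 are irreversible. The next result concerns Glauber dynamics [5] of Ising spins,

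$$
w_i(\sigma'\mid\sigma_{\partial i})=\frac{e^{\beta\sigma'H_i}}{2\cosh\beta H_i},\qquad H_i=\sum_{j\in\partial i}J_{ij}\sigma_j,\qquad J_{ij}=J_{ji}\in\{\pm1\},\tag{4}
$$

started, as in the simulations of [1], with all spins equal to $+1$.

**Theorem 3.** *There are absolute constants $c,C$ with the following property. Let $t\ge C$ and $C\log t\le\beta\le\infty$. Any closure with accuracy $1/3$ for (4) from the all-plus state, on all trees of degree at most $19$ and for all signs $J_{ij}$, has size at least $\exp(ct/\log t)$.*

In particular, no scheme in which the numbers of variables per edge, steps and digits are all polynomial in $t$ is accurate for all these spin glasses at all temperatures.

## 3. Closure scheme

Earlier closures keep a few macroscopic observables [6], a short memory [7, 8], or the present state of a small group of spins [1, 4, 9]. Their accuracy has been assessed mainly by simulation. Exact closures are known for unidirectional dynamics [10]. Matrix product messages [11, 12] can be improved systematically, and bond dimensions polynomial in time sufficed in the examples of [12].

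The closest rigorous bounds on cost come from neighbouring problems. Wild and Alhambra [13] compute local quantum observables on bounded-degree graphs in time polynomial in $1/\epsilon$, with an exponent that grows exponentially in $t$. Khoo et al. [14] control a cluster basis uniformly in time, for reversible dynamics with a spectral gap. Bond dimensions of linear representations of quantum dynamics are bounded in [15–17]. A square root of $\log(1/\epsilon)$ already appears for chains in [15]. Jain et al. [18] prove limits on belief propagation with short messages in a static reconstruction problem. We know of no earlier lower bound covering arbitrary nonlinear closures of (3).

Our starting point is that two neighbours do not need each other's exact jump times. They need only enough resolution to order their rings.

### 3.1 A discrete code for histories

Fix an edge $ij$ and divide $(0,t]$ into $n_0=\lceil2t\rceil$ equal intervals, open on the left. Call an interval *contested* if both clocks ring in it. Halve every contested interval, and repeat until none is left. Almost surely this stops. The rule resembles the splitting used to resolve collisions on a shared channel [19].

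The *code* $a_{ij}$ records

- which intervals were halved;
- for each final interval, whether $i$, $j$ or neither rings in it;
- the values of $\sigma_i$ and $\sigma_j$ at all endpoints of final intervals.

Let $s(a)$ be the number of halvings in a code $a$. The number of codes with $s$ halvings is at most

$$
2^{n_0+2s}\,3^{n_0+s}\,q^{2(n_0+s+1)}\le e^{C(n_0+s)}.\tag{5}
$$

Now take arbitrary codes $a_{\partial i}=(a_{ij})_{j\in\partial i}$. Define a *trial history* of spin $i$ from $\omega_i$ alone. At each ring, use for $\sigma_j$ the value that $a_{ij}$ gives at the left endpoint of the final interval containing that ring. Let $E_i(a_{\partial i})$ be the event that, for every $j\in\partial i$:

1. clock $i$ rings in every halved interval of $a_{ij}$, and rings in a final interval exactly when that interval is labelled $i$;
2. the trial history takes the values of $\sigma_i$ recorded in $a_{ij}$.

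Put $\Psi_i(a_{\partial i})=\mathbb P[E_i(a_{\partial i})]$. This number depends only on $w_i$ and $p_i$. Appendix A shows that on any graph

$$
\mathbb P\big[\text{the codes are }(a_e)_e\big]=\prod_i\Psi_i(a_{\partial i}).\tag{6}
$$

The dynamics has become a static model with countably many states per edge and nonnegative weights. There is no time-discretization error.

### 3.2 The closed equations

Choose integers $k,r\ge1$. A code is *light* if $s(a)\le k$ and *heavy* otherwise. A *cluster* is a connected component of the graph formed by all vertices and the edges with heavy codes. Its *load* is the sum of $s$ over its edges.

Messages are kept only for light codes. Clusters of load at most $kr$ are summed explicitly, and larger loads are dropped. On a tree this gives

$$
m_{i\to j}(a)=\sum_{K\ni i,\ K\not\ni j}\ \ {\sum}^{*}\ \prod_{v\in K}\Psi_v(a_{\partial v})\prod_{\substack{v\in K,\ l\in\partial v\setminus K\\ l\ne j}}m_{l\to v}(a_{lv}).\tag{7}
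$$

Here $K$ is a connected set of vertices and $a_{ij}=a$. The starred sum assigns heavy codes of total load at most $kr$ to the edges inside $K$, and light codes to the other edges leaving $K$. Only sets with $|K|\le r$ contribute. For $r=1$, equation (7) is ordinary belief propagation on light codes.

The output $\tilde P_i(\sigma)$ is given by the same sum with no neighbour $j$ singled out. In it, $\Psi_i$ is replaced by the probability that $E_i$ occurs and the trial history ends in $\sigma$.

**Proposition 4.** *On a tree with $N$ vertices, if $k\ge\max(4n_0,\,20\Delta\log\Delta)$, then*

$$
0\le\tilde P_i(\sigma)\le\mathbb P[\sigma_i(t)=\sigma],\qquad 1-\sum_\sigma\tilde P_i(\sigma)\le2N\,e^{-kr/(10\Delta)}.\tag{8}
$$

The missing probability is therefore a computable bound on the error.

Proposition 4 explains the square root in (2). A message has $e^{O(k)}$ entries, and a vertex needs the $e^{O(r)}$ messages within distance $r$. The size is thus governed by $k+r$, while the error is governed by $kr$. Appendix A proves the proposition, removes the dependence on $N$, and completes the proof of Theorem 1.

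## 4. Systems that need large closures

Two distant parties can compare long strings with little communication if they may use randomness, but not otherwise [20, 21]. We make the spin dynamics carry out a randomized comparison. A closure that predicts the outcome then carries out a deterministic one. The following lemma is the standard fooling-set argument [21].

**Lemma 5.** *Fix a tree, a set $A$ of vertices joined to the rest by $M$ edges, and a vertex $o\notin A$. Consider systems indexed by $(x,y)\in\mathcal X^2$, where $(w_i,p_i)$ depends only on $x$ for $i\in A$ and only on $y$ for $i\notin A$. Let $F(x,y)$ be the probability that $\sigma_o(t)$ lies in a fixed set of states. Suppose that for all $x\ne x'$,*

$$
\max\big\{|F(x,x)-F(x',x)|,\ |F(x',x')-F(x,x')|\big\}>2\epsilon .
$$

*Then any closure with accuracy $\epsilon$ on these systems has size at least $M^{-1}\log_2|\mathcal X|$.*

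*Proof.* If the size is smaller, two systems $(x,x)$ and $(x',x')$ produce the same records on the $M$ edges. By induction on the rounds, $(x',x)$ and $(x,x')$ also produce these records. Hence $o$ gives the same output for $(x',x)$ as for $(x,x)$, and the same output for $(x,x')$ as for $(x',x')$. Both differences are then at most $2\epsilon$. ∎

The integer $k$ is chosen afresh in each construction below.

### 4.1 Long times

Let $k=\lfloor t/100\rfloor$ be large. Join a vertex $o$ to the end $u_1$ of a path $u_1,\dots,u_k$, and to the roots of two complete binary trees of depth $k$. Orient all edges away from $u_k$.

The leaves of each binary tree are indexed by $z\in\{0,1\}^k$. They never change, and they hold bits $x_z$ and $y_z$ respectively as their *answers*. Initially $u_l$ *offers* an independent fair bit $z_l$. The vertices other than these leaves perform the following actions, each at rate $1/2$ when enabled.

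- **Take.** A vertex takes the current offer of its predecessor if it has not yet done so and all its non-leaf successors have taken its own last offer, if any. It then offers this bit in turn. The exception is the first bit taken by a vertex of a binary tree, which is kept as a pointer to one of its children.
- **Answer.** A vertex with a pointer and no answer copies the answer of the indicated child, once there is one. When both roots have answers, $o$ records whether they differ.

The number of offers of a vertex exceeds the number of takes of a non-leaf successor by zero or one. Storing these numbers modulo two is therefore enough, and the number of states is an absolute constant.

A vertex at depth $l-1$ receives the pointer $z_l$. So $o$ eventually records whether $x_z\ne y_z$, for a uniformly random $z$.

We bound the time this takes. Given $z$, the actions and their prerequisites are fixed, and an enabled action stays enabled. Each action has at most four immediate prerequisites. Assign the height $2l+\operatorname{dist}(u_k,v)$ to the action in which $v$ takes $z_l$. Heights are at most $4k$ and increase strictly along a chain of prerequisites. At most $k+1$ answers follow the takes, so every chain has at most $6k$ actions.

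The completion time is the maximum, over at most $4^{6k}$ chains, of a sum of independent exponential variables of mean two. Each such variable $Y$ has $\mathbb Ee^{Y/4}=2$. The probability of not finishing by time $t$ is thus at most

$$
4^{6k}\,2^{6k}e^{-t/4}\le e^{-12k}.
$$

Let $\mathcal X$ consist of $e^{c2^k}$ strings of length $2^k$, any two differing in at least a quarter of their positions. Independent random strings have this property with positive probability, by Hoeffding's inequality. Let $F$ be the probability that $o$ has recorded a difference. Then $F(x,x)=0$, while $F(x',x)\ge1/4-e^{-12k}>1/5$ for $x'\ne x$. Lemma 5 with $M=1$ gives

$$
\text{size}\ge e^{ct}\qquad(\epsilon\le1/10,\ t\text{ large}).\tag{9}
$$

### 4.2 High accuracy

It suffices to treat $t=1$, since all rates may be divided by $t$. Completing $N$ successive transitions by time one has probability of order $1/N!$. We will compare two addresses of about $k$ bits with $N=O(k^2/\log k)$ transitions. Each visit to a leaf will convey order $\log k$ bits through its timing.

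A *walker* is a finite automaton that moves on a tree, reading and writing finitely many symbols at the vertices. One move is realized by three single-spin transitions: the target copies the walker, the source erases it, and the target activates it. Each enables the next and has rate one. A fair random choice is a pair of transitions of rate $1/2$.

**The tree.** For a large integer $m$ put

$$
b=2^m,\qquad k=b^4,\qquad j=\lfloor k/m\rfloor,\qquad n=b^j\ge2^{k/2}.
$$

Two adjacent vertices, the *homes*, are the roots of complete binary trees of depth $jm$. The leaves are indexed by words in $\{0,\dots,b-1\}^j$. Leaf $\alpha$ of the first tree holds a bit $x_\alpha$, and leaf $\gamma$ of the second holds $y_\gamma$.

Attach a path of $4j$ vertices to every leaf, and a further pendant path to each of these vertices. The ends of the pendant paths are the *tips* of that leaf. Since $jm+4j\le5k$, each tip can be placed at any prescribed distance between $6k$ and $10k$ from home. All degrees are at most three.

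**The dynamics.** One walker starts at each home. There are $2j$ rounds. A walker begins a round with one transition at home, enabled once the other walker has completed the preceding round. It then makes two trips, each to the next unvisited tip of its leaf and back. On its very first trip it selects the leaf by fair choices, marks the route for later trips, and brings home the bit stored there.

The two tips of a round lie at distances $8k+\lambda$ and $8k-\lambda$, in that order. For $g=1,\dots,j$ the values of $\lambda$ are:

| round | first walker | second walker | the round is passed if |
|---|---|---|---|
| $2g-1$ | $2\alpha_gb^3$ | $(2\gamma_g+1)b^3$ | the first walker ends its first trip earlier |
| $2g$ | $(2\alpha_g+1)b^3$ | $2\gamma_gb^3$ | the second walker ends its first trip earlier |

Each home counts completed trips modulo eight. This implements the waiting rule. It also lets the second walker read the order in the same transition that ends its trip.

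When both walkers have finished, the second home $o$ makes one last transition. It accepts if all rounds were passed and $x_\alpha=y_\gamma=1$. Again the number of states is an absolute constant.

**The acceptance probability.** Each walker makes exactly $\nu=1+96k$ transitions per round. Its first trip ends at transition number $1+6(8k+\lambda)$. A complete run has $N=4j\nu+1$ transitions, and the product of their rates is $n^{-2}$. The total jump rate never exceeds two. Hence a given run is completed by time one with probability between $e^{-2}/(n^2N!)$ and $1/(n^2N!)$. This probability does not depend on $x$ or $y$.

A run is specified by $\alpha$, $\gamma$ and, for each round, an arbitrary interleaving of two sequences of length $\nu$. The probability of acceptance by time one is therefore

$$
F(x,y)=Z\sum_{\alpha,\gamma}x_\alpha Q_{\alpha\gamma}\,y_\gamma,\qquad Z=\frac{\binom{2\nu}{\nu}^{2j}}{n^2N!},
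$$

where

$$
e^{-2}\prod_g\kappa(\alpha_g,\gamma_g)\le Q_{\alpha\gamma}\le\prod_g\kappa(\alpha_g,\gamma_g).
$$

Here $\kappa(\alpha_g,\gamma_g)$ is the probability that independent uniform interleavings pass rounds $2g-1$ and $2g$.

A uniform interleaving is the order of two independent samples of $\nu$ uniform points in $[0,1]$. The two first trips end at indices $i<i'$ with $i'-i\ge6b^3$. Apply Hoeffding's inequality to the number of points of each sample below $(i+i')/(2\nu)$. The trip with the smaller index ends earlier, except with probability $2e^{-18b^6/\nu}$.

When this happens in both rounds, round $2g-1$ tests $\alpha_g\le\gamma_g$ and round $2g$ tests $\gamma_g\le\alpha_g$. So $\kappa$ differs from the identity matrix by at most $\eta=4e^{-b^2/6}$ in each entry.

The diagonal entries of $Q$ are consequently at least $e^{-2}(1-\eta)^j$. The off-diagonal entries in any row or column sum to at most $(1+b\eta)^j-1$, which tends to zero. For large $m$ this gives $v^{\mathsf T}Qv\ge|v|^2/10$ for all real $v$. For distinct $x,x'\in\{0,1\}^n$,

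$$
[F(x,x)-F(x',x)]+[F(x',x')-F(x,x')]=Z\,(x-x')^{\mathsf T}Q\,(x-x')\ge Z/10 .
$$

If $\epsilon<Z/40$, Lemma 5 shows that the size is at least $n$. Since $N=O(k^2/m)$ and $\log N=O(m)$, we have $\log(40/Z)\le Ck^2$. Taking the largest $m$ with $Ck^2<L$ yields

$$
\text{size}\ge e^{c\sqrt L}\qquad(t\ge1,\ L\text{ large}).\tag{10}
$$

Use (9) if $t\ge\sqrt L$ and (10) otherwise. This proves Theorem 2. ∎

### 4.3 The Ising spin glass

Zero-temperature Ising dynamics can simulate circuits in three dimensions [22], and low-temperature dynamics on trees can sustain a directed flow of influence [23]. Here we need to send a long stream of bits through single edges of a tree, with all couplings of equal strength.

We build a ferromagnet with a deterministic initial configuration $\xi$. The substitution $\sigma_i\to\xi_i\sigma_i$ turns it into the system of Theorem 3, with $J_{ij}=\xi_i\xi_j$. Let $k=2\lfloor c_0t/\log t\rfloor$, where $c_0$ is a small constant fixed below. For large $t$ we have $t\le k^2$.

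All degrees will be odd. At a ring, a spin then takes the majority value of its neighbours unless its mark falls in a fixed interval of length $e^{-2\beta}$. We call a ring with such a mark *thermal*.

A *constant* is a spin with two pendant leaves, all three starting with the same value, and with one further neighbour. Without thermal rings it never changes. Time-dependent fields are supplied by the following lemma, proved in Appendix B.

**Lemma 6.** *For every $A>0$, every sufficiently large constant $C_A$ and all large $k$, the following holds with $\tau=C_A\log k$. Let $\zeta:[0,\infty)\to\{\pm1\}$ be a step function whose jumps are multiples of $\tau$ in $[k,k^2]$.*

*There is a rooted ferromagnetic tree of at most $k^{C_A}$ spins with a fixed initial configuration, called a driver. When its root is joined to one outside spin, all its degrees are odd and at most seven. There is an event of probability at least $1-k^{-A}$, determined by the ring times in the driver, on which the root equals $\zeta(u)$ at every time $u$ farther than $\tau/4$ from the jumps. This holds whatever the outside spin does, up to the first thermal ring in the driver.*

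**Step 1: memory cells.** A *cell* is a spin of degree $19$ with

- five pendant leaves, initially equal to it;
- ten drivers;
- four *working neighbours*, unused places being filled by constants $-$.

Divide time into phases of length $\tau$. The drivers produce a prescribed even field $h\in[-10,10]$ in each phase, the $l$th driver being $+$ when $l\le(h+10)/2$.

The field is zero except in *instruction phases*. These lie in $[k,k^2]$ and are separated by phases in which all cells have zero field. Within $\tau/4$ of the ends of an instruction phase, the actual field lies between zero and the prescribed value.

Call a cell *sound* if its drivers work as in Lemma 6 and the following hold:

- no thermal ring occurs before time $t$ in the cell, its leaves, its drivers or its constants;
- in every instruction phase, the cell rings in the second quarter and each leaf rings in the third.

The probability that a cell is unsound is at most

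$$
10k^{-A}+6k^2e^{-\tau/4}+O(k^{C_A+2})\,e^{-2\beta}.
$$

This is $O(k^{-A})$ if $C_A$ is large and $\beta\ge C\log t$ with $C$ large. A sound cell has three operations.

- **Hold**, $h=0$. A cell that agrees with its five leaves keeps its value, whatever its four working neighbours do.
- **Reset**, $h=-10$. The total field is at most $-10+5+4<0$. The cell becomes $-$, and then so do its leaves.
- **Raise with threshold** $j\in\{1,2\}$, $h=10-2j$. Suppose the cell and its leaves are $-$. With $n_+$ positive working neighbours, the total field is $1+2(n_+-j)$. If $n_+<j$ throughout the phase and its margins, the cell stays $-$. If $n_+\ge j$ throughout, it becomes $+$, and then so do its leaves.

In each case the result is stable while the field returns to zero.

**Step 2: a machine.** Take a tree of degree at most four. Replace each of its *nodes* by a cell, and insert a further cell, a *spacer*, into each edge. Cells start at $-$ unless stated otherwise.

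In one *step*, some pairwise non-adjacent nodes are updated. Each of them becomes $+$ if at least $j$ of a chosen set of its neighbours are $+$, and $-$ otherwise. This takes four instructions, hence time $8\tau$:

1. reset the node;
2. raise the spacers to the chosen neighbours, with threshold one;
3. raise the node with threshold $j$;
4. reset these spacers.

Copying, AND, and majority of three are all of this form.

Call a node sound if its cell and its adjacent spacers are sound. This fails with probability at most $\delta=O(k^{-A})$. Suppose that the outcome of an update of a sound node is determined by chosen neighbours that hold fixed values during the step. By Step 1, the node acquires that outcome and keeps it until its next update. The other neighbours may behave arbitrarily.

Random bits come from *coins*. A coin is a spin, initially $-$, whose neighbours are a leaf initially $+$, a constant $+$, and a spacer. While the spacer is $-$, the coin and its leaf copy each other. Their first ring therefore fixes both at a fair value. Reading the coin raises the spacer only if the coin is $+$, so it does not disturb it. Except with probability $O(k^{-A})$, a coin has settled before the first instruction and suffers no thermal ring.

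**Step 3: evaluating monotone functions.** Identify $+$ with $1$ and $-$ with $0$. A monotone Boolean function satisfies

$$
f=\operatorname{Maj}\big(z_l,\ f|_{z_l=0},\ f|_{z_l=1}\big).
$$

Define the *formula tree* of a monotone function of $z_l,\dots,z_k$ recursively. If no variables remain, it is one node whose initial value is the value of the function. Otherwise its root has three children. One is a node for $z_l$. The other two each have three children, which are roots of separate copies of the formula trees of $f|_{z_l=0}$ and $f|_{z_l=1}$ respectively. Every internal node computes a majority. The threefold repetition is von Neumann's [24]. For $k$ variables the tree has depth $2k$, and its shape does not depend on $f$.

A *block* for functions $f,f'$ consists of a junction node joined to their two formula trees and to a path of $2k$ nodes. The path node at distance $2l$ from the junction carries a coin $z_l$. The block runs the following program.

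1. These path nodes copy their coins.
2. At each step every bit advances by one edge, first to the junction and then down to all internal nodes of both formula trees. A node for $z_l$ copies only the $l$th bit. Nodes holding function values copy nothing.
3. The majorities are evaluated level by level, and the junction takes the AND of the two roots.

Nodes updated in the same step have distances from the junction of equal parity, so they are non-adjacent. The program has $O(k)$ steps.

Call a one-node formula tree *reliable* if its node is sound. Call a larger one reliable if its four top nodes are sound and each of its two triples contains at least two reliable copies. By induction, a reliable tree that is shown the correct bits computes the correct value.

Different copies involve disjoint sets of spins, so they are reliable independently. If $\pi_l$ is the probability of unreliability with $l$ variables left, then

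$$
\pi_0\le\delta,\qquad \pi_{l+1}\le4\delta+6\pi_l^2 .
$$

For $\delta\le1/150$ this gives $\pi_l\le5\delta$ for all $l$.

**Step 4: the comparison.** Let $S$ be the set of $z\in\{0,1\}^k$ with exactly $k/2$ ones, and put $n=|S|\ge2^k/(k+1)$. For $x\subset S$, let $f_x(z)=1$ if $z\in x$ or $z$ has more than $k/2$ ones, and $f_x(z)=0$ otherwise. This function is monotone, and

$$
\mathbb P\big[f_x(z)=f_y(z)=1\big]=\tfrac12+2^{-k}\big(|x\cap y|-n/2\big).\tag{11}
$$

Choose a family $\mathcal X$ of $e^{cn}$ sets with $|x|\ge0.6n$, and with $|x\cap x'|\le0.4n$ for $x\ne x'$. Random sets of density $0.62$ provide one, by Hoeffding's inequality. On this family, (11) exceeds $1/2$ by at least $1/(10(k+1))$ if $x=y$. It falls below $1/2$ by at least as much if $x\ne y$.

We amplify this bias by iterated majority, in the manner of [25]. The map $p\mapsto3p^2-2p^3$ multiplies $|p-1/2|$ by at least $1.18$ as long as $|p-1/2|\le0.4$, and never decreases it. Place $M$ blocks for $f_x,f_y$, with independent coins, at the leaves of a ternary tree of majority nodes with root $o$. A depth $O(\log k)$ brings the bias of the ideal computation to at least $0.4$. Thus $M\le k^{C_1}$ for an absolute constant $C_1$.

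Take $A=C_1+2$. Except with probability $O(kM\delta)=o(1)$, all formula trees are reliable, all other nodes are sound, and all coins work. The program ends by time $O(k\log k)$, which is at most $t$ if $c_0$ is small. For $F=\mathbb P[\sigma_o(t)=+]$ we obtain

$$
F(x,x)\ge0.9-o(1),\qquad F(x',x)\le0.1+o(1)\quad(x'\ne x).
$$

The difference exceeds $2/3$.

The graph does not depend on $x$ or $y$. These sets enter only through the initial values of the cells holding function values, and of their leaves. Cut the $M$ edges that separate the formula trees of $f_x$, with all their attached spins, from the rest. The substitution $\sigma_i\to\xi_i\sigma_i$ leaves the couplings on this cut independent of $x$ and $y$. Lemma 5 gives a size of at least $cn/M\ge2^k/k^{O(1)}$. This proves Theorem 3. ∎

## 5. Conclusions

The histories in the dynamic cavity equations can be replaced exactly by discrete codes. Truncating the codes gives a closure with nonnegative coefficients and a computable error. At fixed time on bounded-degree trees, its error decreases with the size $B$ as $\exp(-c\log^2B)$, faster than any power. For spins with enough states, both this rate and the exponential growth of the size with time are optimal in the worst case.

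The closure is replica symmetric. That local equations suffice at fixed times is known [26], and Theorem 1 adds a bound on the cost. On a random regular graph with $N$ vertices and fixed degree, with high probability almost all balls of radius $c\log N$ are trees. The closure therefore gives almost all marginals to accuracy $N^{-c'}$ up to time $c'\log N$, in deterministic polynomial time and at every temperature.

The results have several limits. The lower bounds concern deterministic schemes and specially built trees. They say nothing against Monte Carlo sampling, or about the mean error on a typical Erdős–Rényi graph. For Ising spins we have not proved the lower bound in $\epsilon$, and a factor $\log t$ separates the two exponents in time. At fixed $\beta$, Theorem 3 covers only times up to $e^{\beta/C}$. Finally, the constants in Theorem 1 are large, and we have not tested (7) numerically.

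## Appendix A. Derivation of Eqs. (6) and (8), and proof of Theorem 1

### A.1 Factorization

Almost surely all ring times are distinct. Fix a set $K$ of vertices and codes on the edges leaving it. We claim that, given $(\omega_i)_{i\in K}$, at most one assignment of codes to the inner edges makes all the events $E_i$, $i\in K$, occur.

Run the dynamics inside $K$, reading outside neighbours from the fixed codes as in the trial history. This run does not depend on the inner codes. Suppose that all $E_i$ occur. Condition 1, at both ends of an inner edge, says that its halved intervals are contested and its final intervals are not. So the intervals and labels are those produced by the clocks.

We show by induction over the rings that the trial histories coincide with the run. Let $i$ ring in a final interval $(u,u']$ of an inner edge $ij$. Then $j$ does not ring there, so its current value is its value at $u$. By the induction hypothesis and condition 2, this is the value recorded in the code. The trial history and the run therefore make the same update.

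Condition 2 now determines all recorded values, which proves the claim. Since the $E_i$ are independent, it follows that

$$
\sum_{\text{inner codes}}\ \prod_{i\in K}\Psi_i(a_{\partial i})\le1.\tag{A.1}
$$

Now let $K$ be the whole graph. The argument shows that if all $E_i$ occur, the codes are the true ones. Conversely, with the true codes each trial history reads the true values of its neighbours, so all $E_i$ occur. Independence gives (6).

### A.2 Proof of Proposition 4

We first show that on every edge

$$
\mathbb E\,(3/2)^{s(a_{ij})}\le2^{n_0}.\tag{A.2}
$$

Let $\phi(h)$ be the corresponding expectation for one interval of length $h\le1/2$. It is contested with probability at most $h^2$. The numbers of halvings in its two halves are independent, and both vanish if it is not contested. Hence

$$
\phi(h)\le\tfrac32\,\phi(h/2)^2-\tfrac12(1-h^2).
$$

If $\phi(h/2)\le1+h^2$, then

$$
\phi(h)\le1+\tfrac72h^2+\tfrac32h^4\le1+4h^2 .
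$$

Apply this induction with the halving stopped at a finite depth, where the expectation is one, and then let the depth grow. Monotone convergence gives $\phi(h)\le1+4h^2\le2$. The $n_0$ initial intervals are independent, so (A.2) follows.

Consider a subtree with at most $r$ edges, and split its edges into $\Delta$ matchings. Within a matching the variables $s(a_e)$ are independent, because each depends only on the two clocks of its edge. Hölder's inequality gives

$$
\mathbb E\,(3/2)^{\sum_es(a_e)/\Delta}\le2^{n_0r/\Delta}.
$$

Since $k\ge4n_0$, Markov's inequality yields

$$
\mathbb P\Big[\sum_es(a_e)>kr\Big]\le\big[2^{n_0}(2/3)^k\big]^{r/\Delta}\le e^{-kr/(5\Delta)}.
$$

A cluster of load greater than $kr$ contains a subtree of at most $r$ edges with load greater than $kr$. Take the whole cluster if it has at most $r$ edges, and any $r$ connected edges otherwise.

A subtree with $l$ edges is traced by a closed walk of length $2l$. So at most $2\Delta^{2r}$ subtrees with at most $r$ edges contain a given vertex. Let $\mathcal G$ be the event that all clusters have load at most $kr$. Using $k\ge20\Delta\log\Delta$,

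$$
\mathbb P[\mathcal G^c]\le2N\Delta^{2r}e^{-kr/(5\Delta)}\le2Ne^{-kr/(10\Delta)}.
$$

Finally, sum $\prod_v\Psi_v$ over the codes on the branch behind $i$, with $a_{ij}=a$ light and every cluster of load at most $kr$. Splitting this sum according to the cluster of $i$ gives exactly (7). By induction from the leaves, the sum equals $m_{i\to j}(a)$. The same splitting for the output, together with A.1, gives

$$
\tilde P_i(\sigma)=\mathbb P[\sigma_i(t)=\sigma,\ \mathcal G].
$$

This proves (8). ∎

### A.3 Proof of Theorem 1

Constants here depend on $q$ and $\Delta$.

**Localization.** Put $R=\lceil e^2\Delta t+L+2\rceil$. For a vertex $o$, keep only its ball of radius $R$, and freeze the spins at distance $R$ at their initial values. The ball has $N_R\le\Delta^{R+1}$ vertices.

Couple the two systems through the same $\omega_i$. A discrepancy can reach $o$ only through rings at increasing times along a path from the boundary. This has probability at most

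$$
\Delta^Rt^R/R!\le(e\Delta t/R)^R\le\epsilon/4 .
$$

We apply (7) in the ball. The message on an edge $i\to j$ depends on $o$ only through the depth at which the branch behind $i$ is cut. So $R$ tables per directed edge, computed in order of increasing depth, serve all vertices at once. On a graph with loops the same local procedure solves (7) on the tree of non-backtracking paths. It gives the same result wherever the ball is a tree.

**Parameters.** Take

$$
k=\lceil C_2(t+\sqrt L)\rceil,\qquad r=\lceil C_3(t+L)/k\rceil .
$$

For large $C_2$ and $C_3$, Proposition 4 applies and the missing probability is at most $\epsilon/4$. Moreover $k+r=O(t+\sqrt L)$ and $kr=O(t+L)$. By (5), a table has $D=e^{O(k)}$ entries.

**Rounding.** Let $b=\lceil C_4(t+L)\rceil$. Replace each $p_i$ and $w_i$ by probability vectors with $b$-bit entries. Coupling the draws shows that the marginal changes by at most $N_R(1+t)q2^{-b}$.

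Also round every table entry, and the output, down to a nonnegative multiple of $2^{-b}$, with error at most $2^{1-b}$. To bound the effect, introduce these roundings one table at a time, from the leaves towards $o$.

While the later tables are unrounded, the total output is an affine function of the current table, with nonnegative coefficients. The coefficient of an entry is at most the sum of $\prod_v\Psi_v$ over all codes on the side of the edge containing $o$. By (A.1) this is at most one. The total loss is therefore at most $(N_RD+q)2^{1-b}$.

For large $C_4$, each of the two rounding errors is at most $\epsilon/4$. Assign the missing probability to any state to obtain $\hat P_o$. The four errors add up to at most $\epsilon$.

**Size.** A vertex needs the rounded data and tables of the vertices within distance $r$. Forwarding these sends $O(R\Delta^{r})$ items of $O(Db)$ bits across each edge. The total is $\exp[O(t+\sqrt L)]$.

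**Operations.** By (5) and the count of subtrees, (7) has $e^{O(kr)}$ terms. Each factor $\Psi_v$ involves $O(kr)$ intervals. Apply inclusion–exclusion to the requirements that the clock ring at least once in an interval. This writes $\Psi_v$ as a signed sum of $e^{O(kr)}$ probabilities, each prescribing only intervals without rings and spin values at given times.

Each such probability is a product of $O(kr)$ matrices of order $q$ between two vectors. The matrices are one-spin propagators with fixed neighbours, projections onto a state, or scalars $e^{-|I|}$ for intervals $I$ without rings. A precision of $O(kr+b)$ bits suffices. The cost per vertex is $e^{O(t+L)}$. ∎

## Appendix B. Construction of the drivers

We prove Lemma 6. Before the first thermal ring, every update follows the majority.

**One jump.** We first build a *timer* that switches from $-$ to $+$ near a time $T\in[k,k^2]$.

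A *fuse* is a path of $\ell=\lceil T\rceil$ spins whose first spin has a constant $+$ as its child. The last spins of separate fuses form the leaves of a complete ternary tree of depth $d$. Every spin of this tree and of the fuses starts at $-$ and is given an additional constant neighbour $+$. As long as its parent is $-$, such a spin takes the majority of its one or three children.

If the parent of a fuse is held at $-$, a front of $+$ spins runs through the fuse. It reaches the end at a time $\Gamma$ with the Gamma law of shape $\ell$. For a spin $v$ of a fuse, let $Y_v(u)=+$ if this undisturbed front has reached $v$ by time $u$, and $Y_v(u)=-$ otherwise. Extend $Y$ to the ternary tree by recursive majority.

The median of $\Gamma$ lies in $(\ell-1,\ell)$, and its density is at least $c/\sqrt\ell$ within distance five of $\ell$. Hence

$$
\mathbb P[\Gamma\le T-3]\le\tfrac12-\frac ck,\qquad\mathbb P[\Gamma\le T+3]\ge\tfrac12+\frac ck .
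$$

The fuses have independent clocks. Iterated majority first increases the bias geometrically and then decreases the error quadratically. For any $A'$, a depth $d=O(\log k)$ therefore ensures, with probability at least $1-k^{-A'}$, that

$$
Y_v(T-3)=-\quad\text{and}\quad Y_v(T+3)=+\qquad\text{for all three children }v\text{ of the root.}\tag{B.1}
$$

Assume (B.1). We claim that the root stays $-$ until $T-3$, whatever its parent does. Let $U$ consist of the root and all spins joined to it by a path on which $Y(T-3)=-$. Consider a first spin of $U$ to turn $+$ by that time.

- It is not the root, since three of the root's five neighbours lie in $U$.
- It is not another internal spin of the ternary tree, since its parent and at least two children lie in $U$.
- It is not a spin of a fuse. Its parent lies in $U$, and the part of the fuse below it has so far been undisturbed, so its flip would force $Y(T-3)=+$.

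This proves the claim.

In the other direction, a spin of a fuse reached by the undisturbed front is $+$ forever, because its child and its constant are. An internal spin with two children that are $+$ forever becomes $+$ forever at its next ring. So after time $T+3$ the root becomes permanently $+$ once the spins of the ternary tree have rung in order from the leaves upwards.

Reversing all signs gives a timer that switches from $+$ to $-$.

**Many jumps.** The function $\zeta$ is an OR of at most $k^2$ terms, each the AND of two functions with at most one jump. Write this as a formula of depth $O(\log k)$ in majority gates with three inputs, whose leaves are timers and constants.

Realize each gate by a spin with six children, namely two separate copies of each input. When the copies agree in pairs, their sum is $\pm2$ or $\pm6$, so the parent of the gate has no effect. Start each gate at its correct value. All degrees are odd and at most seven.

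The number of timers is $k^{O(1)}$, with an absolute exponent. Choose $A'$ so that (B.1) holds for all of them with probability at least $1-k^{-A}/2$. The driver then has $k^{O(1)}$ spins. Without the fuses, its depth is $d'=O(\log k)$. Neither bound depends on $C_A$.

For each jump $T$, require that along every path from the end of a fuse to the root of the driver, the clocks ring in order during $(T+3,\,T+\tau/4)$. For large $k$ this interval has length at least $\tau/5$. For one path, the requirement fails with probability at most $2^{d'}e^{-\tau/10}$. There are $k^{O(1)}$ paths and at most $k^2$ jumps, so for large $C_A$ the total failure probability is at most $k^{-A}/2$.

On these events, induction from the leaves shows that all timer roots and gates have their new values by time $T+\tau/4$. They keep them until $T'-3$, where $T'$ is the next jump, or forever if there is none. They also keep their initial values until three time units before the first jump. Both events depend only on the ring times in the driver. ∎
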